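\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\algo}{\textsc{SparsePredict}}

\title{Sparse Contextual Bandits without Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse contextual bandit, each of $K$ arms is described at each round by $d$ features, of which only $s$ affect the reward. Regret of order $\sqrt{sKT}$ is attainable up to logarithmic factors. However, the known ways of combining the rate $\sqrt T$ with near-independence of $d$ either search through about $d^s$ supports or assume well-conditioned contexts. We show that neither is necessary. For every $\epsilon>0$ and horizons polynomial in $d$, we give an algorithm with regret $\operatorname{poly}(s)\,d^{\epsilon}\sqrt{KT}$ on \emph{every} sequence of contexts, which runs in time $Kd^{\epsilon s+O(1)}$. Its core is an online learner for sparse linear functions that makes $\operatorname{poly}(s)\,d^\epsilon$ mistakes against an adaptive adversary.
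\end{abstract}

\section{Introduction}

We study stochastic bandits with side information. At round $t$ a decision maker sees a vector $x_{t,a}\in\R^d$ for each arm $a\in[K]$ and pulls an arm $a_t$. The reward has mean $\mu_t(a_t)$, where $\mu_t(a)=\langle\theta,x_{t,a}\rangle$ and $\theta$ is unknown. Performance is measured by the regret
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_{a}\mu_t(a)-\mu_t(a_t)\Big).
\]
Without further structure, least squares gives regret $\sqrt{dT}$ up to logarithmic factors \cite{chu}. This says nothing when there are more features than rounds.

Kwon, Perchet and Vernade \cite{kpv} asked how far sparsity can remove the dependence on $d$. They treated the case where the arms are the $d$ coordinate vectors and $s$ of them have a positive mean. For general contexts and a parameter with $s$ nonzero coordinates, the statistical answer is known. Exponential weights predict rewards with total squared error about $s\log(dT)$ \cite{ger}, and such predictions can be turned into decisions \cite{aps,fr}. The resulting regret is $\sqrt{sKT}$ up to logarithmic factors \cite{fr}.

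The dependence on $d$ has then moved to the running time, since the direct implementation visits all $\binom ds$ supports. Our aim is to obtain
\[
\E[\Reg(T)]\le d^{o(1)}\sqrt{KT}\qquad\text{in time }d^{o(s)}\text{ per arm},
\]
with no condition on the geometry of the contexts.

Existing fast algorithms fall into two families. Those based on the Lasso \cite{bb,kp,oiz,hlw} need random contexts or a fixed action set, together with an eigenvalue or compatibility condition. Nearly redundant features violate such conditions. Those based on gradient methods allow arbitrary contexts, but their regret bounds grow like $T^{3/4}$ and polynomially in the norm of $\theta$ \cite{fr}.

The obstacle already appears in batch regression. Finding a \emph{sparse} predictor is hard under standard assumptions \cite{zwj,gvv}. When any predictor is allowed, Kelner, Koehler, Meka and Rohatgi \cite{kkmr} reach time $d^{s-\Omega(1/s)}$ for arbitrary Gaussian designs. Chandrasekaran, Meka and Stavropoulos \cite{cms} reach polynomial time when the support is random, and ask whether $o(d)$ samples and time $d^{o(s)}$ suffice in general. The bandit problem asks for more. Contexts arrive in an adversarial order, so a predictor that fits the past need not be accurate on the next round.

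\subsection{Contributions}

For every $\epsilon>0$ we obtain regret $\operatorname{poly}(s)\,d^\epsilon\sqrt{KT}$ in time $Kd^{\epsilon s+O(1)}$, for every support and every sequence of contexts (Theorem~\ref{thm:main}). The horizon and the coefficients of $\theta$ may be polynomially large in $d$. For $s=d^{o(1)}$, the regret is optimal up to an arbitrarily small power of $d$.

The main step is a deterministic mistake bound against a fully adaptive adversary (Theorem~\ref{thm:game}). We first show that, in hindsight, the data split into a part of low rank and terms that each involve a bounded number of relevant features. These terms are huge on some irrelevant features, which cannot be identified when the prediction is due. We then build a semidefinite relaxation that is insensitive to such outliers. It predicts accurately without knowing the decomposition.

\section{The Sparse Contextual Bandit Problem}\label{sec:model}

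The decision maker knows $d,s,K,T$ and a bound $B$, and observes only the contexts and the reward $Y_t$ of the arm pulled.

\begin{assumption}\label{as}
The vector $\theta\in[-B,B]^d$ has at most $s$ nonzero coordinates. The contexts $x_{t,a}\in[-1,1]^d$ are arbitrary functions of $t$ and of $a_1,\dots,a_{t-1}$, and $|\mu_t(a)|\le1$. The reward is $Y_t=\mu_t(a_t)+\xi_t(a_t,x_{t,a_t})$, where the random functions $\xi_t$ are independent and $\E[e^{\lambda\xi_t(a,x)}]\le e^{\lambda^2/2}$ for all $a,x,\lambda$.
\end{assumption}

This includes every sequence of contexts fixed in advance. By adding null features, that is, by replacing $d$ with $\max(d,T,\lceil B\rceil)$, we may suppose that $T,B\le d$. We count real arithmetic operations, and treat spectral decompositions and semidefinite programs as solvable in time polynomial in their size.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1]$ there are a constant $C$ and an algorithm with the following property. Under Assumption~\ref{as}, if $T,B\le d$, it runs in time at most $CKd^{\epsilon s+C}$ and
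\[
\E[\Reg(T)]\le Cs^Cd^{\epsilon}\sqrt{KT}.
\]
Before each pull it computes predictions $\hat\mu_t(a)$, and $\E\sum_{t\le T}(\hat\mu_t(a_t)-\mu_t(a_t))^2\le Cs^Cd^\epsilon$.
\end{theorem}

\paragraph{Tuples.}
After rounding the coefficients (Section~\ref{sec:noise}), the unknown becomes a tuple $u\in[N]^s$ with $N=d^5$. Its positions $j\in[s]$ are called \emph{slots}. For a row $x\in\R^N$ and a tuple $v$, write $x[v]=\sum_jx(v_j)$. For a matrix $Z$ with columns $Z_1,\dots,Z_N$, write $Z[v]=\sum_jZ_{v_j}$. Note that $Z[v]-y=(Z-y\one^\top/s)[v]$. Norms are Euclidean or operator norms.

\paragraph{Parameters.}
Fix an integer $h\ge5$. Put $q_{h+1}=h$ and, for $r=h+1,\dots,2$,
\[
\ell_r=(hq_r)^{h+3},\qquad q_{r-1}=9\ell_rq_r .
\]
Then set
\[
R_r=N^{3/q_r},\quad b_r=N^{4/q_r},\quad b=N^{4/h},\quad \Lambda=N^{5/h},\quad \eta=1/q_1,\quad g=(s+1)^h .
\]
Constants depend only on $h$. We write $x\lesssim y$ if $x\le(2s\log N)^Cy$ for a constant $C$. Throughout, we assume
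\begin{equation}\label{eq:standing}
N\ge N_0\qquad\text{and}\qquad s\le N^{c},
\end{equation}
where the constants $N_0$ and $c>0$ are chosen last. Thus $x\lesssim N^\beta$ implies $x\le N^{\beta'}$, for each of the finitely many pairs of constants $\beta<\beta'$ that we meet. If \eqref{eq:standing} fails, Theorem~\ref{thm:main} is trivial for large $C$, because $T\le d$.

\section{Local Decompositions}\label{sec:dec}

The vector $Z[u]$ may be short although its $s$ summands are long. This section rewrites it as a sum of short terms. Doing so requires some guesses about $u$, but far fewer than are needed to identify it.

\begin{definition}
A \emph{configuration} consists of lists $L_1,\dots,L_s\subseteq[N]$ and a sequence of \emph{tags}. A tag is a set $J$ of at most $h$ slots with maps $\psi_j:[N]\to\mathbb N$, $j\in J$. The \emph{groups} are the nonempty subsets of these sets $J$, and $\G$ is the set of groups. A tuple $u$ is \emph{compatible} if $u_j\in L_j$ for all $j$ and, for each tag, $\psi_j(u_j)$ is the same for all $j\in J$.
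\end{definition}

The initial configuration has $L_j=[N]$ and the tags $(\{j\},\mathrm{id})$. A \emph{move} shrinks some lists or appends a tag, and has a \emph{cost}.

For a set of slots $J$, $j\in J$ and $i\in L_j$, the \emph{$J$-label} of $(j,i)$ is the sequence of the values $\psi_j(i)$ over all tags whose set contains $J$. For compatible $u$, the \emph{true $J$-cell} of slot $j$ is the set of $i\in L_j$ such that $(j,i)$ and $(j,u_j)$ have the same $J$-label.

\begin{proposition}\label{prop:dec}
There is a polynomial-time procedure that takes a configuration and a matrix $Z$ with at most $N^2$ rows and columns of norm at most $N^3$. It returns a decomposition, a set $\mathcal U$ of at most $N^3$ unit vectors, and a list of moves, with the following properties.
\begin{enumerate}[(a)]
\item For all $v\in[N]^s$,
\[
Z[v]=\sum_{I\in\G}f_I(v_I)+\sum_{j\le s}\phi_j(v_j).
\]
All terms have norm at most $N^{3h}$. The $\phi_j$ take values in one subspace $F$ of dimension at most $b$.
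\item The moves satisfy $\sum e^{-\mathrm{cost}}\le N^{-\eta}$.
\item If $u$ is compatible, then either some move is \emph{correct} for $u$ (as defined below), or
\begin{equation}\label{eq:good}
\max_{I\in\G}\|f_I(u_I)\|\le2\|Z[u]\|+b\quad\text{and}\quad \|Z[u]\|\le b\Big(1+\max_{e\in\mathcal U}|\langle e,Z[u]\rangle|\Big).
\end{equation}
\item Correct moves keep $u$ compatible. Any sequence of correct moves from the initial configuration costs at most $(3s/h)\log N$ and keeps $|\G|\le C_1s$, for a constant $C_1$. The matrix may change from move to move.
\end{enumerate}
\end{proposition}

\textbf{Remarks.} Lists of vectors that correlate with every sparse signal were proposed in \cite{kkmr}. Projecting out directions shared by many columns is the idea behind \cite{cms}; here it is done inside a hierarchy of clusters. The clusters come from the link between large eigenvalues and small non-expanding sets, due to Arora, Barak and Steurer \cite{abs}.

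\begin{proof}
Add to $\G$ a formal element $\top$, which contains all slots, lies strictly above all groups, and has empty labels. There are at most $g$ elements in all. A group $I$ has \emph{level} $|I|$, and $\top$ has level $h+1$.

An \emph{$I$-node} $\sigma$ is a pair formed by $I$ and an $I$-label that occurs. For $j\in I$, let $C_j(\sigma)$ be the set of $i\in L_j$ such that $(j,i)$ has that label. If $I$ lies strictly below $J$, an $I$-node $\sigma$ determines a $J$-node $\tau$. We then write $\sigma\prec\tau$ and put, with $0/0=0$,
\[
\nu_\tau(\sigma)=\sum_{j\in I}\frac{|C_j(\sigma)|}{|C_j(\tau)|}\ \ge\frac1N .
\]
For fixed $I$ and $\tau$ these weights sum to at most $h$. A compatible tuple $u$ has one \emph{true node} $\sigma_I$ for each $I$. The next two lemmas are proved in Appendix~\ref{ap:dec}.

\begin{lemma}\label{lm:deflate}
One can compute in polynomial time an orthogonal projection $P_\sigma$ for each node, and vectors $\phi_I(j,i)$ for $j\in I\in\G\cup\{\top\}$ and $i\in L_j$, such that:
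\begin{enumerate}[(i)]
\item If $\tau$ has level $r$, then $P_\tau$ has rank at most $b_r$, and $\bar P_\tau=\sum_{\sigma\prec\tau}\nu_\tau(\sigma)P_\sigma$ satisfies $\|\bar P_\tau\|\le1/R_r$ and $\tr(P_\tau\bar P_\tau)\le1/R_r$.
\item $\sum_{I\ni j}\phi_I(j,i)=Z_i$ and $\|\phi_I(j,i)\|\le N^{2h+4}$. The vectors $\phi_\top(j,i)$ span at most $b$ dimensions.
\item For compatible $u$, the vector $f_I=\sum_{j\in I}\phi_I(j,u_j)$ satisfies $\|f_I-P_{\sigma_I}f_I\|^2\le b$.
\end{enumerate}
\end{lemma}

Call two distinct nodes \emph{correlated} if $\tr(P_\sigma P_{\sigma'})>1/(4g^2)$.

\begin{lemma}\label{lm:cover}
Let $2\le r\le h+1$. Take at most $2hN$ nodes, with projections of rank at most $b_{r-1}$ and weights $\nu\ge1/N$, such that $\|\sum\nu(\sigma)P_\sigma\|\le1/R_r$. One can compute in polynomial time at most $N^{3/\ell_r}$ families, each made of disjoint sets of weight at most $N^{-2/q_r}$, such that every correlated pair lies inside a set of some family.
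\end{lemma}

\emph{The decomposition.} For $i\notin L_j$, put $\phi_{\{j\}}(j,i)=Z_i$ and let the other $\phi_I(j,i)$ vanish. Then $f_I(v_I)=\sum_{j\in I}\phi_I(j,v_j)$ and $\phi_j=\phi_\top(j,\cdot)$ satisfy (a). Let $\mathcal U$ consist of orthonormal bases of the ranges of all the $P_\sigma$, and one arbitrary unit vector.

\emph{The moves.} There are four kinds.
\begin{description}
\item[Fix] (cost $2\log N$). Choose $j$ and $i\in L_j$, and set $L_j=\{i\}$. For $l\ne j$, keep the $i'\in L_l$ such that $\psi_l(i')=\psi_j(i)$ for all tags containing $j$ and $l$.
\item[Filter] (cost $2\eta\log N$). Choose $I$ strictly below $J$, and let $j=\min I$. Keep the $i\in L_j$ whose $I$-node and $J$-node are correlated.
\end{description}
For the other two, choose incomparable groups $I,I'$. Let $J=I\cup I'$ and $r=\min(|J|,h+1)$. Let $J^*=J$ if $J\in\G$, and $J^*=\top$ otherwise. For each $J^*$-node $\tau$, apply Lemma~\ref{lm:cover} to the $I$-nodes and $I'$-nodes below $\tau$, with weights $\nu_\tau$. Its hypotheses hold by Lemma~\ref{lm:deflate}(i). Choose the index of a family, the same for all $\tau$. Represent $(j,i)$ by its $I$-node if $j\in I$, and by its $I'$-node if $j\in I'\setminus I$.
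\begin{description}
\item[Tag] (if $|J|\le h$; cost $4\ell_r^{-1}\log N$). Append a tag on $J$, where $\psi_j(i)$ is the number of the set containing the representative of $(j,i)$, or $0$ if there is none.
\item[Split] (if $|J|>h$; cost $3h^{-1}\log N$). Merge the sets greedily into at most $2hN^{2/h}+1$ bundles of weight at most $2N^{-2/h}$, and choose a bundle. For $j\in J$, keep the $i\in L_j$ represented in it.
\end{description}
Each slot, and each ordered pair in $\G\cup\{\top\}$, contributes at most $N^{-2\eta}$ to $\sum e^{-\mathrm{cost}}$. This proves (b).

A fix, filter or split is \emph{correct} if it keeps $u$ compatible and lowers $\Phi=\sum_j\log|L_j|$ by at least $h/2$ times its cost. A tag is \emph{correct} if it keeps $u$ compatible, it divides the size of every true $J$-cell by at least $N^{2/q_r}$, and no fix is correct.

\emph{Proof of (c).} We may suppose that no fix is correct. Suppose first that two true nodes are correlated.

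If they are comparable, and the upper one has level $r$, then the filter keeps $u_j$. By the trace bound in Lemma~\ref{lm:deflate}(i) and Markov's inequality, it keeps at most a fraction $4g^2/R_r\le N^{-h\eta}$ of $L_j$. So it is correct.

If they are incomparable, choose a family in which they share a set. A set of $\nu_\tau$-weight $w$ represents at most $w|C_j(\tau)|$ elements of slot $j$. If $|J|\le h$ and $\tau$ is the true $J^*$-node, the sets $C_j(\tau)$ are the true $J$-cells, so the tag is correct. If $|J|>h$, the split with the right bundle lowers $\Phi$ by at least $(h+1)\log(N^{2/h}/2)\ge2\log N$, so it is correct.

Suppose now that no two true nodes are correlated. Put $p_I=P_{\sigma_I}f_I$ and $p=\sum_Ip_I$, including $I=\top$. For $I\ne I'$ we have $|\langle p_I,p_{I'}\rangle|\le\|p_I\|\|p_{I'}\|/(2g)$. Hence
\[
\sum_I\|p_I\|^2\le2\|p\|^2,\qquad\text{while}\qquad\|Z[u]-p\|\le g\sqrt b
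\]
by Lemma~\ref{lm:deflate}(iii). This gives $\|f_I\|\le2\|Z[u]\|+3g\sqrt b$. With $M=\max_{e\in\mathcal U}|\langle e,Z[u]\rangle|$, it also gives
\[
\|p\|^2-g\sqrt b\,\|p\|\le\langle Z[u],p\rangle\le M\sqrt b\sum_I\|p_I\|\le M\sqrt{2bg}\,\|p\| .
\]
So $\|Z[u]\|\le2g\sqrt b\,(1+M)$. Since $3g\sqrt b\le b$, we obtain \eqref{eq:good}.

Part (d) is a counting argument, given in Appendix~\ref{ap:dec}.
\end{proof}

\section{Online Prediction}\label{sec:algo}

\subsection{The \algo\ algorithm}

Consider the following game with a hidden tuple $u\in[N]^s$. At stage $n$ the learner announces a predictor $\hat f_n:[-N,N]^N\to\R$. The adversary must answer with a block $X_n$ of at most $N$ such rows and a vector $y_n$ such that
\[
\|X_n[u]-y_n\|\le1\qquad\text{and}\qquad\|\hat f_n(X_n)-y_n\|>\Lambda .
\]
Here $\hat f_n$ is applied to each row separately. The game ends when the adversary has no answer.

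\begin{theorem}\label{thm:game}
Under \eqref{eq:standing}, the deterministic algorithm \algo\ ends the game in fewer than $\lfloor\Lambda\rfloor$ stages, where $\Lambda=N^{5/h}$. Each update and each prediction takes time $N^{4s/h+O(1)}$.
\end{theorem}

With blocks of a single row, this is a mistake bound against an adaptive adversary. The algorithm uses the constants
\[
k=16h/\eta,\qquad k'=\lceil72C_1kh^3/\eta\rceil,\qquad m=k+k',\qquad H=hm,
\]
and the quantities
\[
D=N^{\eta/4},\qquad\delta=D^{-2},\qquad n_0=(s+1)^H,\qquad n_1=n_0\lceil3H\log_2N\rceil,\qquad\kappa=n_0n_1 .
\]
Note that $n_0,n_1,\kappa\lesssim1$.

\paragraph{Experts.}
A \emph{pattern} $\alpha$ assigns values in $[N]$ to a set of $|\alpha|\le H$ slots, and $\one_\alpha$ is the indicator of the tuples that extend it. An \emph{expert} has a fixed configuration, a fixed total cost, and positive weights $\omega$ on the patterns. Write $W(\alpha)=\sum_{\alpha'\supseteq\alpha}\omega(\alpha')$. The first expert has the initial configuration, cost $0$, and weights $\omega(\alpha)=(2sN)^{-|\alpha|}$, which sum to at most $2$.

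Inside a pattern $\alpha$, a set $S$ of at most $kh$ slots \emph{reveals} a group $I$ if
\[
W(\alpha_{S\cup I})>D\,W(\alpha_S)\,W(\alpha_I).
\]
The pattern is \emph{forbidden} if, inside it, some $S$ reveals at least $k'$ groups.

\paragraph{The relaxation.}
A function on $[N]^s$ has \emph{degree} at most $r$ if it is a sum of functions of at most $r$ slots. As in the sum-of-squares hierarchy \cite{las}, a \emph{pseudo-expectation} is a linear form $\pE$ on the functions of degree at most $2H$, such that $\pE1=1$ and $\pE p^2\ge0$ for $p$ of degree at most $H$. On such $p$, the quantity $(\pE p^2)^{1/2}$ is a seminorm and the Cauchy--Schwarz inequality holds. On functions of any $H$ given slots, $\pE$ is a true expectation.

Let $\mathcal K$ be the compact convex set of pseudo-expectations such that
\[
\pE\one_\alpha=0\ \text{ for forbidden }\alpha,\qquad\pE\|X_n[v]-y_n\|^2\le1\ \text{ for all past stages }n.
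\]
Let $\mathcal K^\omega\subseteq\mathcal K$ be defined by the additional \emph{caps} $\pE\one_\alpha\le\kappa W(\alpha)$, for all patterns $\alpha$.

\paragraph{Phases.}
A \emph{state} of an expert is a period during which its weights do not change. At its creation and after each stage, an expert runs the phases below. It starts again from the first one whenever its weights change.
\begin{description}
\item[Guess.] This phase is run once per state. For each pattern $\alpha$ with $|\alpha|\le kh$, create a child with the same configuration and additional cost $3kh\log N$. The child has the weights $\omega$, increased by
\[
\frac{W(\alpha\cup\alpha')}{g\,n_1W(\alpha)}
\]
at each pattern $\alpha'$ that is consistent with $\alpha$ and whose domain is a group.
\item[Boost.] If $\mathcal K^\omega$ is empty, find $\pE^\circ\in\mathcal K$ minimizing $\sum_\alpha(\pE\one_\alpha/W(\alpha)-\kappa)_+^2$. Let $\pi$ be the probability vector proportional to $(\pE^\circ\one_\alpha/W(\alpha)-\kappa)_+$. Replace $\omega$ by $\omega+\pi/n_1$.
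\item[Prune.] Stack all past blocks into $(X,y)$ and apply Proposition~\ref{prop:dec} to $Z=X-y\one^\top/s$. \emph{Mark} each pattern $\alpha$ whose domain is a group $I$ and for which $\|f_I(\alpha)\|>2\sqrt\Lambda+b$. Suppose that the patterns containing a marked pattern have total weight at least $\delta$. Then create one child for each move, with the new configuration, the current weights and the additional cost of the move. After that, halve the weights of those patterns.
\end{description}
A child is created only if its total cost is at most $(4s/h)\log N$. An expert retires if $\mathcal K$ is empty or if it would enter more than $N^\eta/4$ states. It then predicts $0$ and does nothing else.

\paragraph{Predictions.}
Given a row $x$, an expert minimizes $\pE(x[v]-\hat y)^2$ over $\pE\in\mathcal K^\omega$ and $\hat y\in N^{-1}\mathbb Z\cap[-N^2,N^2]$, and predicts $\hat y$. It \emph{errs} at stage $n$ if its predictions on $X_n$ are farther than $\Lambda/2$ from $y_n$.

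The experts are combined by weighted majority with fixed share \cite{lw,hw}. The algorithm keeps a probability vector on them, uniform at first, and predicts the weighted median. After each stage it halves the probabilities of the experts that erred and renormalizes. It then mixes in, with coefficient $1/16$, the uniform distribution on all experts, including the new ones.

\subsection{Sketch of the proof}

The analysis rests on three lemmas, whose complete proofs are in Appendix~\ref{ap:algo}.

\begin{lemma}\label{lm:line}
One can follow a line of experts, each a child of the previous one, such that the expert being followed is never retired and has total weight at most $3$.
\end{lemma}
\textbf{Main argument of proof.} A boost doubles the weight of some pattern of $u$, as in Clarkson's reweighting method \cite{cla}, so boosts are few. If $u$ is about to be pruned, some move is correct. If $u$ becomes forbidden, one guess greatly increases the weights of $k'$ patterns of $u$. \hfill$\Box$

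\medskip
Let $\chi_I(v)$ indicate that $v_I$ is marked.

\begin{lemma}\label{lm:robust}
Suppose that the total weight is at most $3$, and that the patterns containing a marked pattern weigh less than $\delta$. Let $w=\sum_{I\in\G}\chi_Iw_I$, where $w_I$ depends only on $v_I$ and $|w_I|\le2N^{3h}$. Then, for every $\pE\in\mathcal K^\omega$ and every $z\in\R$,
\[
|z|\le2\big(\pE(w-z)^2\big)^{1/2}+1/N .
\]
\end{lemma}
\textbf{Main argument of proof.} For a true distribution, one would restrict to the event that nothing is marked. This event has high degree, so we replace it by a truncated inclusion--exclusion sum. The caps and the forbidden patterns make $m$ simultaneous marks extremely unlikely. (Guessing a few variables to remove correlations follows \cite{brs}, but we need control of very rare events.) \hfill$\Box$

\begin{lemma}\label{lm:state}
During a state in which its total weight is at most $3$, an expert errs at $\lesssim b$ stages.
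\end{lemma}
\textbf{Main argument of proof.} Use the decomposition computed near the end of the state. For all but about $b$ blocks, the low-rank part cancels against earlier rows. The caps control the unmarked terms, and Lemma~\ref{lm:robust} removes the marked ones. \hfill$\Box$

\begin{proof}[Proof of Theorem~\ref{thm:game}]
There are at most $N^{2kh}$ guesses in a state. By Proposition~\ref{prop:dec}(b), the additional costs of the children of one expert therefore satisfy $\sum e^{-\mathrm{cost}}\le\frac14N^\eta(N^{-1}+N^{-\eta})\le\frac12$. So $\sum e^{-\text{total cost}}\le2$ over all experts, and there are at most $M=2N^{4s/h}$ of them. This gives the running time.

Suppose that $\lfloor\Lambda\rfloor$ stages are played. On each row, experts of total probability at least $1/2$ are at least as far from the response as the median is. If the experts that err at stage $n$ had probability at most $1/4$, summing over the rows would give $\|\hat f_n(X_n)-y_n\|^2\le4(\Lambda/2)^2$, which is excluded. Hence each stage multiplies the probability of an expert by at least $\frac87\cdot\frac{15}{16}=\frac{15}{14}$ if it does not err, and by at least half of that if it does.

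Probabilities are never below $1/(16M)$. So a period during which a given expert errs $E$ times has at most $15(\log(16M)+E)$ stages. The line of Lemma~\ref{lm:line} has $\lesssim1$ experts, since each child costs at least $\eta\log N$. By Lemma~\ref{lm:state}, each errs $\lesssim bN^\eta$ times while it is followed. Thus $\lfloor\Lambda\rfloor\lesssim N^{4/h+\eta}$, which is false because $\eta<1/h$.
\end{proof}

\section{From Predictions to Regret}\label{sec:noise}

We now prove Theorem~\ref{thm:main}. Take $h=\lceil200/\epsilon\rceil$ and $N=d^5$.

\paragraph{Rounding.}
Map a context $x$ to the row $\bar x$ with entries $cx_i$, for $i\in[d]$ and $c\in d^{-2}\mathbb Z\cap[-d,d]$, padded with zeros to length $N$. Rounding $\theta$ gives a tuple $u$ with $|\bar x[u]-\langle\theta,x\rangle|\le1/d$ for all $x$. Over any set of rounds, the rounding errors have norm at most $1$.

\paragraph{Denoising.}
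For a fixed matrix $Z$, explore all sequences of moves of total cost at most $(3s/h)\log N$, and let $\mathcal U(Z)$ be the union of the sets $\mathcal U$ met. By Proposition~\ref{prop:dec}(b) there are at most $2N^{3s/h}$ such sequences. By (c) and (d), following correct moves leads to \eqref{eq:good}. Hence
\begin{equation}\label{eq:list}
\|Z[u]\|\le b\Big(1+\max_{e\in\mathcal U(Z)}|\langle e,Z[u]\rangle|\Big).
\end{equation}
Given rows $X$ and rewards $Y$, we compute a vector $y$ by matching pursuit \cite{mz}. Start from $y=0$ and repeat the following $\lceil2b^2\log N\rceil$ times. Choose $e\in\mathcal U(X-y\one^\top/s)$ maximizing $|\langle e,Y-y\rangle|$. Add $ce$ to $y$, where $c$ is the integer in $[-N,N]$ closest to $\langle e,Y-y\rangle$.

\paragraph{The bandit algorithm.}
Put $\zeta=N^{7/h}$, $\rho=6b\zeta$ and $\gamma=\sqrt{KT/d^\epsilon}$. During stage $n$, let $\hat\mu_t(a)$ be $\rho\hat f_n(\bar x_{t,a}/\rho)$ clipped to $[-1,1]$. Arms are drawn by inverse gap weighting \cite{al,fr}. Let $\hat a$ maximize $\hat\mu_t$, and put $\hat\Delta(a)=\hat\mu_t(\hat a)-\hat\mu_t(a)$. Each $a\ne\hat a$ has probability $p_t(a)=1/(K+\gamma\hat\Delta(a))$, and $\hat a$ has the rest.

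After each round, denoise the rows $X$ and rewards $Y$ of the arms pulled during the current stage. If $\|\hat f_n(X/\rho)-y/\rho\|>\Lambda$, give $(X/\rho,y/\rho)$ to \algo\ and start the next stage. Stage $\lfloor\Lambda\rfloor$, if it is reached, is never ended. The total time is $KN^{4s/h+O(1)}\le Kd^{\epsilon s+O(1)}$.

\paragraph{Controlling the noise.}
The rows depend on past rewards, but only through few bits, so a compression argument applies. A \emph{record} lists:
\begin{itemize}
\item the last round of each finished stage, and the choices (index of $e$, value of $c$) made in its last denoising;
\item a current round, and some initial choices of the denoising at that round;
\item the index of a vector $e$ in the resulting list.
\end{itemize}
The logarithm of the number of records is $\lesssim\Lambda b^2=N^{13/h}$.

Condition on the random seeds used to draw the arms. Stage by stage, a record then determines the predictors, the arms, the contexts and finally the vector $e$, without reference to the noise. For a fixed record, $\sum_te_t\xi_t(a_t,x_{t,a_t})$ is therefore $1$-sub-Gaussian. Since $\zeta^2=N^{14/h}$, a union bound shows that, with probability at least $1-1/N$,
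\begin{equation}\label{eq:noise}
|\langle e,Y-X[u]\rangle|\le\zeta\quad\text{for every $e$ in every list that the denoising computes.}
\end{equation}

Assume \eqref{eq:noise}, and let $r=X[u]-y$ during a denoising. Initially $\|r\|^2\le4T\le N$. By \eqref{eq:list}, the chosen $e$ satisfies $\|r\|/b\le|\langle e,r\rangle|+3\zeta$. As long as $\|r\|\le N$, we also have $|c-\langle e,r\rangle|\le2\zeta$. Hence
\[
\|r-ce\|^2=\|r\|^2-\langle e,r\rangle^2+(c-\langle e,r\rangle)^2\le\Big(1-\frac1{2b^2}\Big)\|r\|^2+13\zeta^2 .
\]
So $\|r\|\le N$ throughout, and at the end $\|r\|^2\le1+26b^2\zeta^2\le\rho^2$.

The blocks given to \algo\ are thus legal answers, and Theorem~\ref{thm:game} shows that the limit on the number of stages never prevents an update. In each stage, on all rounds except possibly the last, the prediction errors have norm at most $\rho\Lambda+\rho+1$. The total squared error is therefore $\lesssim\rho^2\Lambda^3\lesssim N^{37/h}$. The failure of \eqref{eq:noise} adds at most $4T/N$ in expectation. We conclude that
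\begin{equation}\label{eq:sq}
\E\sum_{t\le T}(\hat\mu_t(a_t)-\mu_t(a_t))^2\le N^{38/h}\le d^\epsilon .
\end{equation}

\paragraph{The regret.}
We recall the argument of \cite{fr}. Let $a^*$ be the best arm at round $t$, and put $z=\hat\mu_t-\mu_t$ and $V_t=\sum_ap_t(a)z(a)^2$. The conditional expected regret of the round equals
\[
\sum_ap_t(a)\hat\Delta(a)+\sum_ap_t(a)z(a)-z(a^*)-\hat\Delta(a^*).
\]
The first sum is at most $K/\gamma$, and the second is at most $1/(2\gamma)+\gamma V_t/2$. Moreover,
\[
|z(a^*)|\le\frac{\gamma V_t}4+\frac1{\gamma p_t(a^*)}\le\frac{\gamma V_t}4+\frac K\gamma+\hat\Delta(a^*).
\]
The total is at most $3K/\gamma+\gamma V_t$. Summing over $t$ and using \eqref{eq:sq} gives $\E[\Reg(T)]\le4\sqrt{d^\epsilon KT}$. This proves Theorem~\ref{thm:main}. \hfill$\Box$

\section{Optimality and Ranges of Sparsity}

Let $2\le K\le T\le d$, and take the contexts to be coordinate vectors with $s=1$, as in the model of \cite{kpv}. The classical minimax lower bound \cite{ls} shows that every algorithm suffers regret $\Omega(\sqrt{KT})$ on some such instance. The bound of Theorem~\ref{thm:main} therefore exceeds the minimax regret by a factor of at most $O(s^Cd^\epsilon)$.

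Suppose that $T$ and $B$ are polynomial in $d$, that $s\to\infty$ and that $s=d^{o(1)}$. Letting $\epsilon$ tend to zero slowly gives regret $d^{o(1)}\sqrt{KT}$ in time $Kd^{o(s)}$. In this whole range, nearly optimal regret does not require exhaustive search. With $K=1$, the same theorem gives total squared error $d^{o(1)}$ for online sparse regression on an arbitrary sequence of covariates.

There is no conflict with the hardness results of \cite{zwj,gvv}, because our predictors are neither sparse nor linear.

\section{Conclusions and Open Questions}

We showed that sparsity can be exploited on arbitrary sequences of contexts in time far below the cost of enumerating supports. The constant $C$ grows very quickly with $1/\epsilon$, so the result concerns complexity and the algorithm is not practical.

Two questions remain. First, can the exponent of $d$ in the running time be made independent of $s$? Second, Theorem~\ref{thm:game} allows a fully adaptive adversary, but in Theorem~\ref{thm:main} the contexts may react only to past arms. We do not know how to handle contexts that react to the noise in past rewards.

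\appendix

\section{End of Proof of Proposition~\ref{prop:dec}}\label{ap:dec}

\begin{proof}[Proof of Lemma~\ref{lm:deflate}]
Put $w_r=N^{4r+2}$. Each node $\sigma$ holds a positive semidefinite matrix $A_\sigma$, and $P_\sigma$ projects onto its eigenspaces with eigenvalue at least $1$. A node of level $1$ corresponds to a single pair $(j,i)$. It starts with $A_\sigma=Z_iZ_i^\top$ and $\phi_{\{j\}}(j,i)=Z_i$, which counts as one update. All other matrices and vectors start at zero.

While some $J$-node $\tau$ of level $r\ge2$ has $\|\bar P_\tau\|>1/R_r$ or $\tr(P_\tau\bar P_\tau)>1/R_r$, \emph{update} it as follows. Let $\Pi$ project onto the span of the range of $P_\tau$ and of a top eigenvector of $\bar P_\tau$. Then $\tr(\Pi\bar P_\tau)>1/R_r$. Set
\[
A_\tau\gets A_\tau+w_r\Pi,\qquad A_\sigma\gets(\Id-\Pi)A_\sigma(\Id-\Pi)\quad\text{for all }\sigma\prec\tau .
\]
For each $(j,i)$ whose $J$-node is $\tau$, and each $I\ni j$ strictly below $J$, subtract $\Pi\phi_I(j,i)$ from $\phi_I(j,i)$ and add it to $\phi_J(j,i)$. The sums $\sum_I\phi_I(j,i)$ do not change.

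\emph{Number of updates.} After $n_\tau$ updates of $\tau$, the matrix $A_\tau$ has rank at most $n_\tau$ and norm at most $n_\tau w_r$. We show by induction on the level that $n_\tau\le b_r$.

Let $\Psi_\sigma=\log\det(\Id+A_\sigma)\ge0$. Suppose that $\tau\succ\sigma$ is updated, and let $S$ be the compression of $(\Id+A_\sigma)^{-1}$ to the range of $\Pi$. By the Schur complement formula, $\Psi_\sigma$ decreases by
\[
-\log\det S\ge\tr\big(\Pi A_\sigma(\Id+A_\sigma)^{-1}\big)\ge\tfrac12\tr(\Pi P_\sigma).
\]
So each update of $\tau$ lowers $\sum_{\sigma\prec\tau}\nu_\tau(\sigma)\Psi_\sigma$ by at least $1/(2R_r)$. The quantity $\Psi_\sigma$ increases only when $\sigma$ itself is updated. By induction, its total increase is at most $b_{r-1}^2\log(1+w_{r-1})$. Therefore
\[
n_\tau\le2R_r\,hg\,b_{r-1}^2\log(1+w_{r-1})\lesssim N^{3/q_r+8/q_{r-1}},
\]
and $n_\tau\le b_r$. The process stops in polynomial time, and (i) holds when it does.

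\emph{The vectors.} For compatible $u$ we claim that, at all times,
\begin{equation}\label{eq:inv}
f_If_I^\top\preceq n_{\sigma_I}A_{\sigma_I}\qquad\text{for all }I.
\end{equation}
This holds initially. A node above a true node is true, so only the updates of true nodes matter. When $\sigma_J$ is updated, for $I$ below $J$ both sides of \eqref{eq:inv} are compressed by $\Id-\Pi$. The vector $f_J$ gains $p=\sum_I\Pi f_I$, where the sum is over those $I$. We have $\|p\|^2\le g^2b_{r-1}^2w_{r-1}\le w_r$, so $pp^\top\preceq w_r\Pi$. By Cauchy--Schwarz,
\[
(f_J+p)(f_J+p)^\top\preceq(n_{\sigma_J}+1)(A_{\sigma_J}+w_r\Pi).
\]
This proves the claim. For $z=f_I-P_{\sigma_I}f_I$ it gives $\|z\|^4=\langle z,f_I\rangle^2\le b\,z^\top A_{\sigma_I}z\le b\|z\|^2$, which is (iii).

The same induction proves \eqref{eq:inv} for the vectors $\phi_I(j,i)$ and the nodes of a single pair $(j,i)$. So these vectors have squared norm at most $b^2w_{h+1}\le N^{4h+8}$, and $\phi_\top(j,i)$ lies in the range of the matrix held by the unique $\top$-node. This gives (ii).
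\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cover}]
Write $\ell=\ell_r$, $R=R_r$ and $n=2hN$, and put
\[
L=\lfloor2\log_2n\rfloor+1,\qquad\lambda=\frac1{8g^2b_{r-1}L},\qquad p=\lambda(2n)^{-1/\ell}.
\]
Take any graph formed by $E\ge1$ correlated pairs, without isolated vertices. Let $e(S)$ be the number of edges inside $S$, and $\vol(S)$ the sum of the degrees in $S$. We first find a nonempty set $S$ with
\begin{equation}\label{eq:set}
\nu(S)\le8\lambda^{-2\ell}/R\qquad\text{and}\qquad e(S)\ge p^2\vol(S)/16 .
\end{equation}

\emph{Step 1: a large transition probability.} Every vertex has $P_\sigma\ne0$, hence $\nu(\sigma)\le1$. The ratios $\deg(\sigma)/\nu(\sigma)$ thus lie in $[1,n^2]$. There is $\beta\in[1,n^2]$ such that, for at least $E/L$ edges, the smaller of the two ratios lies in $[\beta,2\beta)$. Let $V$ be the set of vertices with ratio at least $\beta$, and $V_0$ the set of those with ratio in $[\beta,2\beta)$.

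For functions on $V$, define
\[
(Mf)(\sigma)=\frac1{\deg(\sigma)}\sum_{\sigma'\in V,\ \sigma'\sim\sigma}f(\sigma'),\qquad\langle f,f'\rangle=\sum_{\sigma\in V}\deg(\sigma)f(\sigma)f'(\sigma).
\]
The operator $M$ is self-adjoint, preserves positivity, and satisfies $M\one\le\one$. Extend these definitions to matrix-valued functions with the trace inner product. Let $P$ be the function $\sigma\mapsto P_\sigma$ and let $P^0=P\one_{V_0}$. Then
\[
\langle MP^0,P\rangle\ge\frac E{4g^2L}\qquad\text{and}\qquad\|P^0\|^2\le\|P\|^2\le2Eb_{r-1}.
\]
So $\|MP^0\|\ge\lambda\|P^0\|$. By the spectral theorem and Jensen's inequality, $\langle P^0,M^{2\ell}P^0\rangle\ge\lambda^{2\ell}\|P^0\|^2$.

On the other hand, $\|\sum_{\sigma\in V_0}\deg(\sigma)P_\sigma\|\le2\beta/R$. Hence
\[
\langle P^0,M^{2\ell}P^0\rangle\le\frac{2\beta}R\,\|P^0\|^2\max_{\sigma,\sigma'}\frac{M^{2\ell}(\sigma,\sigma')}{\deg(\sigma')}.
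\]
Put $\vartheta=R\lambda^{2\ell}/(4\beta)\ge p^{2\ell}$. We have found vertices $\sigma_0,\sigma_1$ such that the functions $f_t=M^t\one_{\sigma_0}/\deg(\sigma_0)$ satisfy $f_{2\ell}(\sigma_1)\ge2\vartheta$.

\emph{Step 2: truncation.} Let $f_t^+=(f_t-\vartheta)_+$. Since $\langle\one,f_t\rangle\le1$, the support of $f_t^+$ has volume at most $1/\vartheta$. Its weight is therefore at most $1/(\beta\vartheta)=4\lambda^{-2\ell}/R$.

Moreover $f^+_{t+1}\le Mf^+_t$, $\|f_0^+\|\le1$ and $\|f^+_{2\ell}\|\ge p^{2\ell}$. So $\|f^+_{t+1}\|\ge p\|f^+_t\|>0$ for some $t<2\ell$. The function $f=\max(f_t^+/\|f_t^+\|,\,f^+_{t+1}/\|f^+_{t+1}\|)$ satisfies $\|f\|^2\le2$ and $\langle f,Mf\rangle\ge p$. Summing over ordered adjacent pairs in $V$, Cauchy--Schwarz gives
\[
p^2\le\sum\min(f(\sigma),f(\sigma'))^2\cdot\sum\max(f(\sigma),f(\sigma'))^2\le4\sum\min(f(\sigma),f(\sigma'))^2 .
\]
For $S_z=\{f^2>z\}$, this says that $\int_0^\infty2e(S_z)\,dz\ge p^2/4$, while $\int_0^\infty\vol(S_z)\,dz\le2$. So some nonempty $S_z$ satisfies \eqref{eq:set}.

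\emph{Step 3: covering.} Find such a set, delete it with its incident edges, and repeat until no edge remains. This gives a family of disjoint sets containing a fraction at least $p^2/16$ of the edges. Start again with the edges not yet covered. After $\lceil32p^{-2}\log n\rceil$ families, every edge is covered.

Finally, $1/\lambda\lesssim N^{4/q_{r-1}}$. The weights of the sets are thus $\lesssim N^{8/(9q_r)-3/q_r}$, and the number of families is $\lesssim N^{8/q_{r-1}+2/\ell}$. The stated bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}(d)]
Since $0\le\Phi\le s\log N$, the correct moves that shrink lists cost at most $(2s/h)\log N$ in total.

Fix $2\le r\le h$, write $q=q_r$, and consider the tags on sets of size $r$. True cells are nonempty and never grow, so each such set is tagged at most $q/2$ times. Define the \emph{size class} of slot $j$ as $\lfloor q\log|L_j|/\log N\rfloor\in\{0,\dots,q\}$. Call a tag \emph{live} until one of its slots changes size class. If a tag on $J$ is live and $l\in J$, then the true $J$-cell of slot $l$ has at most $N^{-1/q}|L_l|$ elements.

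Suppose that a slot $j$ shares live tags with at least $hq$ other slots. The fix $(j,u_j)$ restricts each of their lists to a subset of such a cell. It lowers $\Phi$ by at least $h\log N$, so it is correct. This situation is therefore impossible just before a correct tag. It follows that, at all times, each slot belongs to at most $(hq)^{h-1}q/2+1\le(hq)^h$ live tags.

Charge each tag to a pair (slot, size class) whose end makes it cease to be live. If it stays live, charge it to the final class of one of its slots. The tags charged to one pair are all live at a common time. So there are at most $s(q+1)(hq)^h\le s(hq)^{h+1}$ tags of size $r$.

All tags together cost at most $\sum_{r=2}^h4s(hq_r)^{-2}\log N\le(s/h)\log N$. Each creates at most $2^h$ groups, so $|\G|\le C_1s$.
\end{proof}

\section{Analysis of the \algo\ Algorithm}\label{ap:algo}

In this section at most $\Lambda$ stages have been played. The matrix $Z$ of a Prune phase therefore meets the conditions of Proposition~\ref{prop:dec}, and $\|Z[u]\|\le\sqrt\Lambda$.

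\begin{proof}[Proof of Lemma~\ref{lm:line}]
We first ignore the limits on the cost and on the number of states, and check at the end that they are not exceeded. Start with the first expert. Leave the current expert as soon as one of the following happens.
\begin{enumerate}[(A)]
\item It enters a state in which some pattern of $u$ is forbidden, because a set $S$ reveals at least $k'$ groups. Follow the child that guesses $u_S$.
\item It is about to halve weights while some $u_I$ is marked. Then \eqref{eq:good} fails, so some move is correct. Follow the child that makes this move.
\end{enumerate}
Along this line, $u$ stays compatible and the weights of its patterns never decrease. Whenever the Boost phase is run, evaluation at $u$ belongs to $\mathcal K$. In particular, $\mathcal K$ is not empty.

\emph{Boosts.} First-order optimality of $\pE^\circ$ gives, for every $\pE\in\mathcal K$,
\[
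\sum_\alpha\pi(\alpha)\frac{\pE\one_\alpha}{W(\alpha)}\ge\sum_\alpha\pi(\alpha)\frac{\pE^\circ\one_\alpha}{W(\alpha)}>\kappa .
\]
Apply this to evaluation at $u$, which has at most $n_0$ patterns. One of them has $\pi(\alpha)\ge n_1W(\alpha)\ge n_1\omega(\alpha)$, so its weight is at least doubled. The total weight grows by $1/n_1$.

\emph{Guesses.} For a fixed group, the numbers $W(\alpha\cup\alpha')$ sum to at most $W(\alpha)$. So a step (A) adds at most $1/n_1$ to the total weight. For each revealed group $I$, it adds at least $DW(u_I)/(gn_1)\ge N^{\eta/8}\omega(u_I)$ to $\omega(u_I)$.

\emph{Total weight.} Suppose that $n_1$ boosts and steps (A) have taken place. The total weight is then at most $3$. Some pattern of $u$, of initial weight at least $N^{-2H}$, has been doubled at least $3H\log_2N$ times, which is impossible. So there are fewer than $n_1$ such operations, and the weight ever created, including the initial weight, is at most $3$.

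\emph{States.} Each halving removes at least $\delta/2$ of weight. An expert thus enters at most $n_1+6/\delta\le N^\eta/4$ states while it is followed.

\emph{Cost.} By Proposition~\ref{prop:dec}(d), the steps (B) cost at most $(3s/h)\log N$, and at most $C_1s$ groups ever appear. Each weight $\omega(u_I)$ stays in $[N^{-2h},3]$, so it can be multiplied by $N^{\eta/8}$ at most $24h/\eta$ times. Hence there are at most $24C_1hs/(\eta k')$ steps (A). By the choice of $k'$, they cost at most $(s/h)\log N$. All the children that we follow are therefore created.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:robust}]
For each group $I$, the marked patterns $\alpha$ with domain $I$ satisfy
\begin{equation}\label{eq:marked}
\sum_\alpha W(\alpha)<\delta .
\end{equation}
By the caps, $\pE\chi_I\le\kappa\delta$. For $\mathcal S\subseteq\G$, write $\chi_{\mathcal S}=\prod_{I\in\mathcal S}\chi_I$.

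\emph{Many marks are rare.} Let $|\mathcal S|=m$, and let $\alpha$ be a pattern on the union of $\mathcal S$ that is not forbidden. Since $m=k+k'$, we can choose distinct $I_1,\dots,I_k\in\mathcal S$, one after the other, so that none is revealed by the union of its predecessors. The restriction $\alpha'$ of $\alpha$ to $I_1\cup\dots\cup I_k$ then satisfies
\[
W(\alpha')\le D^kW(\emptyset)\prod_{i\le k}W(\alpha'_{I_i}).
\]
Forbidden patterns have probability zero. Take a union bound over the at most $m^k$ sequences, and over the patterns $\alpha'$ that satisfy this inequality and are marked on each $I_i$. The caps and \eqref{eq:marked} give
\begin{equation}\label{eq:rare}
\pE\chi_{\mathcal S}\le3m^k\kappa D^k\delta^k\lesssim D^{-k}=N^{-4h}.
\end{equation}

\emph{Inclusion--exclusion.} Let $Q=\sum_{|\mathcal S|<m}(-1)^{|\mathcal S|}\chi_{\mathcal S}$, which has degree at most $H$. By the triangle inequality, $(\pE(1-Q)^2)^{1/2}\le g^m\sqrt{\kappa\delta}\le1/3$. So $\pE Q\ge2/3$ and $(\pE Q^2)^{1/2}\le4/3$.

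On a tuple with $n\ge1$ marked groups, $Q=(-1)^{m-1}\binom{n-1}{m-1}$. Therefore
\[
\chi_IQ=(-1)^{m-1}\sum_{\mathcal S\ni I,\ |\mathcal S|=m}\chi_{\mathcal S}.
\]
Each function $w_I\chi_{\mathcal S}$ depends on at most $H$ slots. So \eqref{eq:rare} gives $|\pE[wQ]|\lesssim N^{3h-4h}$, and hence $|\pE[wQ]|\le1/(2N)$. Finally, $z\,\pE Q=\pE[wQ]-\pE[(w-z)Q]$, and the lemma follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:state}]
Consider the stages at which the expert predicts in this state. Discard the last one if the expert changes its weights or retires right after it. We may suppose that some stage remains. After the last remaining stage, the expert runs Boost and Prune without effect. At that time $\mathcal K^\omega$ contains some $\pE^*$, and the marks satisfy the hypothesis of Lemma~\ref{lm:robust}. Fix these marks and the corresponding decomposition
\[
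r(v):=X[v]-y=\sum_{I\in\G}f_I(v_I)+\sum_j\phi_j(v_j),\qquad\phi_j(v_j)\in F .
\]
The proof of Lemma~\ref{lm:robust} uses only the caps and the forbidden patterns. These do not change during the state, so the lemma applies to every pseudo-expectation used in it.

\emph{Removing the low-rank part.} Let the columns of $U$ form an orthonormal basis of $F$. The subscripts $n$ and $<n$ select the rows of block $n$ and of the earlier blocks. Put
\[
G_n=N^{-8h}\Id+U_{<n}^\top U_{<n}.
\]
If $U_n^\top U_n\not\preceq G_n$, then $\det G_{n+1}\ge2\det G_n$. This happens for at most $b\log_2(1+N^{8h})\lesssim b$ values of $n$. We show that the expert does not err at any other remaining stage $n$.

Define $A=U_nG_n^{-1}U_{<n}^\top$ and $\mathcal Lz=z_n-Az_{<n}$. Then $\|A\|\le1$ and $\|\mathcal L\|\le2$. Since $A$ has rank at most $b$, its rows satisfy $\sum_t\|A_t\|^2\le b$. Moreover, $\mathcal LU=N^{-8h}U_nG_n^{-1}$ has norm at most $N^{-4h}$, so $\|\mathcal L\phi_j(v_j)\|\le N^{-h}$.

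\emph{Bounding the error.} For a row $x_t$ of block $n$, let $(\pE_t,\hat y_t)$ be the minimizer chosen by the expert. Put $z_t=\hat y_t-y_t$ and $w_t=\sum_I\chi_I(\mathcal Lf_I)_t$. Applying $\mathcal L$ to the decomposition gives the identity
\[
w_t-z_t=(x_t[v]-\hat y_t)-\langle A_t,r_{<n}\rangle-\sum_I(1-\chi_I)(\mathcal Lf_I)_t-\sum_j(\mathcal L\phi_j)_t .
\]
We bound $\sum_t\pE_t(\cdot)^2$ for each kind of term on the right.
\begin{itemize}
\item The form $\pE^*$ was feasible at stage $n$, and it satisfies the constraint of block $n$. Comparing $(\pE_t,\hat y_t)$ with $\pE^*$ and the grid point closest to $y_t$ gives $\sum_t\pE_t(x_t[v]-\hat y_t)^2\le4$.
\item Each $\pE_t$ satisfies the constraints of the earlier blocks. Hence $\sum_t\pE_t\langle A_t,r_{<n}\rangle^2\le\Lambda\sum_t\|A_t\|^2\le\Lambda b$.
\item All the $\pE_t$ obey the same caps. So, for each group $I$,
\[
\sum_t\pE_t\big[(1-\chi_I)(\mathcal Lf_I)_t^2\big]\le\kappa\sum_{\alpha\in[N]^I\text{ unmarked}}W(\alpha)\|\mathcal Lf_I(\alpha)\|^2\le12\kappa(2\sqrt\Lambda+b)^2 .
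\]
\item For each slot $j$, we have $\sum_t\pE_t(\mathcal L\phi_j)_t^2\le N\cdot N^{-2h}\le1$.
\end{itemize}
There are $\lesssim1$ terms, so $\sum_t\pE_t(w_t-z_t)^2\lesssim\Lambda b=N^{9/h}$. Lemma~\ref{lm:robust}, applied to each row, gives $\sum_tz_t^2\lesssim N^{9/h}$. Since $\Lambda^2=N^{10/h}$, this sum is at most $\Lambda^2/4$, and the expert does not err at stage $n$.
\end{proof}

\end{document}
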